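# BFGS convergence to nonoptimal kinks of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Lewis showed that the BFGS method tolerates a kink like that of the Euclidean norm when the kink is the minimizer. We ask what happens when it is not. In every dimension $n\ge2$, every such kink is the limit of a BFGS sequence, provided the Wolfe parameter is near one. In particular, BFGS can converge to any nonoptimal anchor of any Fermat–Weber problem. For an $\ell_p$ norm plus a quadratic, with $1<p<4/3$, failure is possible for all line search parameters. In the plane, an exact line search prevents it.

## 1 Introduction

Powell [8] proved that the BFGS quasi-Newton method, with an Armijo–Wolfe line search, minimizes every $C^2$ convex function with bounded level sets. The method also performs well on nonsmooth problems [6], and Guo and Lewis [4] gave a partial explanation. Assuming a positive definite Hessian at smooth points, they showed that a failing run must accumulate at a nonsmooth point. If the only such point is the minimizer, no run fails.

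Can an isolated nonsmooth point that is *not* optimal stop the method? Consider
$$f(x)=\|x\|+\tfrac12\|x-z\|^2\qquad(x\in\mathbf R^n,\ n\ge2).$$
When $\|z\|\le1$, the kink at zero is the minimizer, and every BFGS sequence finds it. When $\|z\|>1$, the minimizer lies elsewhere, and a single bad point seems easy to avoid. Weiszfeld's method for sums of distances, for instance, cannot converge to a nonoptimal kink without landing on it exactly [5, 1]. Yet for *every* $z$ with $\|z\|>1$, some BFGS sequence converges to zero.

We prove that this happens at every isolated nonoptimal kink whose subdifferential is a smooth, strictly convex body. For functions with such kinks, the sufficient condition of Guo and Lewis is therefore also necessary. The general theorem needs a Wolfe parameter near one, but no choice of parameters is safe. The strongly convex function
$$\|x\|_{5/4}+\tfrac12\|x-(0,0,2)\|^2\qquad(x\in\mathbf R^3)$$
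has one nondifferentiable point, and it admits failing runs for all Armijo and strong Wolfe parameters.

The closest work is by Xie [10]. He proves convergence for a smooth convex function plus a sublinear function centered at a minimizer. He also shows that BFGS can fail on convex functions, using a planar maximum of four affine functions with specially chosen slopes, and related maxima of smooth functions. His failing runs use the identity as initial matrix and a standard line search, with Armijo parameter at most $1/3$ in the polyhedral example. Thus he fixes the implementation and designs the function. Here the function is given, its nonsmooth set may be a single point, and we choose the initial data and the acceptable steps. We make no claim about typical runs.

Cyclic counterexamples for BFGS go back to [3, 7], and return maps modulo scaling appear in [10, 2]. We add a cycle that exists at every kink in our class, and a fixed point argument that transfers it from a planar section of the subdifferential to the function itself.

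## 2 BFGS sequences

We use the definition from [4], written for Hessian approximations instead of their inverses.

**Definition 2.1.** Let $0<\mu<\nu<1$, and consider points $x_k$ at which the gradients $g_k=\nabla f(x_k)$ exist and are nonzero. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call $(x_k)$ a *BFGS sequence* with parameters $\mu,\nu$ if, for some positive definite $B_0$, the matrices
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}\tag{1}$$
satisfy $B_ks_k=-t_kg_k$ for some step sizes $t_k>0$, and
$$\sigma_k:=\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}\ge\mu,\qquad \epsilon_k:=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\le\nu .$$
The sequence is *strong* if also $|\epsilon_k|\le\nu$ for all $k$.

These are the Armijo, weak Wolfe and strong Wolfe conditions. They keep $B_k$ positive definite, and the definition is invariant under invertible affine changes of variable. For convex $f$ we always have $\sigma_k\ge\epsilon_k$.

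A compact convex set is *round* if it has nonempty interior, its boundary contains no segment, and each boundary point has a unique supporting hyperplane. A section of a round set by a plane meeting its interior is round in that plane. A point $\bar x$ is a *round kink* of a convex function $f$ if $\partial f(\bar x)$ is round and $f$ is differentiable on a punctured neighborhood of $\bar x$. For example, zero is a round kink of $\|\cdot\|_p+\psi$ whenever $1<p<\infty$ and $\psi$ is convex and differentiable near zero.

We first describe one BFGS step for the support function $\gamma$ of a round set $D\subset\mathbf R^2$. The function
$$\varphi(\theta)=\gamma(1,\theta)$$
is continuously differentiable and strictly convex. We assume $\varphi>0$, and write $\ell_\theta$ for its affine tangent at $\theta$.

A *state* is a pair $(x,B)$, where $x=a(1,\theta)$ with $a>0$, and $B$ is positive definite. Its *scale* is $a$ and its *shape* is $(\theta,aB)$. A BFGS step for $\gamma$ with a given step size commutes with the scaling $(x,B)\mapsto(cx,B/c)$, for $c>0$. With $g=\nabla\gamma(x)$ and $J(g_1,g_2)=(-g_2,g_1)$, put
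$$Q=BJg,\qquad S=Q^Tx,\qquad E=a\,Q^TJg,\qquad G=g^TB^{-1}g/a .$$
The vector $Q$ is normal to the search direction $-B^{-1}g$. Testing on $Jg$ and $B^{-1}g$ shows
$$B=\frac{QQ^T}{Q^TJg}+\frac{gg^T}{g^TB^{-1}g}.\tag{2}$$
Since $\varphi>0$, the vectors $x$ and $Jg$ are independent. Hence $(\theta,S,E,G)\in\mathbf R^2\times(0,\infty)^2$ are continuous coordinates for the shape. The update (1) deletes the last term of (2), so $G$ will play no role.

We specify a step by naming the ray on which it ends. For a target $\theta_+\ne\theta$, define
$$\Delta=\theta_+-\theta,\qquad d=\varphi'(\theta_+)-\varphi'(\theta),$$
$$u=\varphi(\theta_+)-\ell_\theta(\theta_+),\qquad \bar u=\varphi(\theta)-\ell_{\theta_+}(\theta),\qquad W=\varphi(\theta)d+\varphi'(\theta)\bar u .$$
Then $u,\bar u>0$ and $u+\bar u=\Delta d$.

**Lemma 2.2.** *Suppose that $S$ and $\Delta$ are nonzero with the same sign, and that*
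$$\rho:=\frac{\ell_\theta(\theta_+)+\Delta E/S}{\varphi(\theta)}>0.\tag{3}$$
*Then a positive step size leads to the point $x_+=a_+(1,\theta_+)$, where $a_+=a/\rho$. This step satisfies*
$$1-\sigma=\frac{uS}{\Delta E},\qquad 1-\epsilon=\frac{(u+\rho\bar u)S}{\Delta E}>0,$$
*and the updated state satisfies*
$$S_+=\epsilon S+\frac{uW}{u+\rho\bar u},\qquad E_+=\frac{\epsilon^2E}{\rho}+\frac{W^2}{u+\rho\bar u}.\tag{4}$$

**Proof.** We have $g=(\varphi(\theta)-\theta\varphi'(\theta),\varphi'(\theta))$, and therefore
$$\varphi(\theta)(1,\theta_+)=\ell_\theta(\theta_+)(1,\theta)+\Delta Jg .$$
It follows that $s=x_+-x$ satisfies $Q^Ts=0$ and $-g^Ts=a_+\Delta E/S>0$. Thus $s$ is a positive multiple of $-B^{-1}g$. The gradient difference $y=g_+-g$ satisfies
$$y^Tx_+=a_+u,\qquad y^Tx=-a\bar u,\qquad y^TJg_+=W .$$
Hence $s^Ty=a_+(u+\rho\bar u)$. Together with $\gamma(x_+)-\gamma(x)=g^Ts+a_+u$, this gives $\sigma$ and $\epsilon$. Since $J^TQ$ is parallel to $s$, we have $Q^TJg_+=\epsilon Q^TJg$. Equations (1) and (2) now give $Q_+=\epsilon Q+Wy/(s^Ty)$, and (4) follows. $\square$

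Under the hypotheses of the lemma we say that the *step to $\theta_+$ exists*. Two limiting cases will recur. We write $\sim$ when a ratio tends to one.

#### Example: a short step

Suppose that $\theta$ stays bounded, $\Delta\to0$ and $\rho\to1$. Then $u+\rho\bar u\sim\Delta d$ and $W\sim\varphi(\theta)d$, so
$$1-\epsilon\sim\frac{dS}{E},\qquad S_+-\epsilon S\sim\frac{\varphi(\theta)u}{\Delta},\qquad E_+\sim\epsilon^2E+\frac{\varphi(\theta)^2d}{\Delta}.\tag{5}$$
Note that $|u/\Delta|<|d|\to0$.

#### Example: a long step

Suppose that $\theta$ and $\theta_+$ have distinct finite limits and $\rho\to\infty$. Such a step passes close to the origin. We have $\sigma\to1$ and $E/\rho\sim S\varphi(\theta)/\Delta$, and
$$\epsilon=\frac{\ell_{\theta_+}(\theta)}{\varphi(\theta)}+O(\rho^{-1}),\qquad S_+=\epsilon S+O(\rho^{-1}),\qquad E_+=\frac{\epsilon^2E}{\rho}+O(\rho^{-1}).\tag{6}$$

## 3 Main result

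Our starting point is the following result from [4, Section 3].

**Theorem 3.1 (Guo–Lewis).** *Let $(x_k)$ be a BFGS sequence for a convex function $f\colon\mathbf R^n\to\mathbf R$ with bounded level sets. Suppose that $\nabla^2f$ is continuous and positive definite either on $\{x:f(x)>\min f\}$, or on an open set $V$ that contains the closure of the sequence and satisfies $\inf_Vf=\min f$. Then $f(x_k)\to\min f$.*

This leaves room for failure at a nonoptimal kink. We show that the failure occurs at every round one.

**Theorem 3.2.** *Let $f$ be convex on an open convex subset of $\mathbf R^n$, where $n\ge2$, and let $\bar x$ be a round kink that does not minimize $f$. For every $\mu\in(0,1)$ and every $\nu<1$ sufficiently near one, some strong BFGS sequence with parameters $\mu,\nu$ converges R-linearly to $\bar x$. If $n=2$, such sequences start from every pair $(x_0,B_0)$ in a nonempty open set.*

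The mechanism is as follows. Many short steps accumulate curvature, turning the search direction toward the kink. A long step then passes close to the kink and slightly overshoots the minimum on its line, so the next search direction points back. We repeat this on alternate sides.

Call a step *acceptable* if $\sigma>\mu$ and $|\epsilon|<\nu$. In the setting of Section 2, a *contracting cycle* consists of numbers $\theta_1,\dots,\theta_N$ and a nonempty compact rectangle $R\subset(0,\infty)^2$ with the following property. From any state with $\theta=\theta_N$ and $(S,E)\in R$, the successive steps to $\theta_1,\dots,\theta_N$

- exist and are acceptable,
- end with $(S,E)$ in the interior of $R$, and
- together multiply the scale by less than $1/2$.

**Proposition 3.3.** *Let $D\subset\mathbf R^2$ be round, with $0\notin D$, and let $\mu\in(0,1)$. In suitable orthonormal coordinates, $\varphi>0$ and there is a contracting cycle for all $\nu<1$ sufficiently near one.*

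**Proof.** *Choice of rays.* The function $\gamma(x)-\gamma(-x)$ is odd, so after a rotation we have $\gamma(0,1)=\gamma(0,-1)=:\bar c$. This number is positive because $D$ has interior. Thus $D$ meets the first axis, in an interval excluding zero. After a reflection this interval lies in the positive half-axis, and then $\varphi>0$.

The derivative $\varphi'$ increases from $-\bar c$ to $\bar c$. For $0<c<\bar c$, define $\alpha<\beta$ by $\varphi'(\alpha)=-c$ and $\varphi'(\beta)=c$. The midpoint of the two corresponding gradients of $\gamma$ lies in $D$ and on the first axis, so $\ell_\alpha+\ell_\beta$ is a positive constant. As $c\uparrow\bar c$, we have $\alpha\to-\infty$ and $\beta\to+\infty$, while $\ell_\alpha(0)$ and $\ell_\beta(0)$ stay bounded. For $c$ near $\bar c$ we therefore have
$$-\varphi(\alpha)<\ell_\beta(\alpha)<0,\qquad-\varphi(\beta)<\ell_\alpha(\beta)<0.\tag{7}$$

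A continuous function whose upper right Dini derivative is nonpositive throughout an interval is nonincreasing there. The same holds for the upper left derivative. We can therefore move $\alpha$ and $\beta$ slightly, preserving (7), so that
$$\limsup_{h\downarrow0}\frac{\varphi'(\alpha+h)-\varphi'(\alpha)}h>0,\qquad\limsup_{h\downarrow0}\frac{\varphi'(\beta)-\varphi'(\beta-h)}h>0.\tag{8}$$

Put $\lambda=-\ell_\beta(\alpha)/\varphi(\alpha)\in(0,1)$. For $\beta^*>\beta$, the number $\lambda^*=-\ell_{\beta^*}(\alpha)/\varphi(\alpha)$ exceeds $\lambda$, by strict convexity. Fix $\beta^*$ so near $\beta$ that $\lambda^*<\min\{1,\lambda/\mu\}$ and that $W<0$ for the step from $\beta^*$ to $\beta$.

Start at $\theta=\alpha$ with $(S,E)=(S_0,E_0)$ in any fixed compact rectangle $R\subset(0,\infty)^2$. Take steps to
$$\alpha+h,\quad\alpha+2h,\quad\dots,\quad\alpha+mh,\quad\beta^*,\quad\beta .$$
All limits below are uniform over $R$.

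*The short steps.* Fix $m$ and let $h\downarrow0$. Suppose that, before one of the first $m$ steps, we have $S\to S_0$ and $hE\to0$, with $E$ bounded away from zero. Then $\rho\to1$, so the step exists. Since $d\to0$, formula (5) gives
$$\epsilon\to1,\qquad S_+\to S_0,\qquad E_+\sim E+\varphi(\alpha)^2d/h .$$
The supposition thus persists. For small $h$, all $m$ steps satisfy $\mu<\epsilon<1$, and hence $\sigma>\mu$. They end with
$$E\sim E_0+\varphi(\alpha)^2\,\frac{\varphi'(\alpha+mh)-\varphi'(\alpha)}h .$$
By (8), the last quotient is at least a fixed positive multiple of $m$ for some arbitrarily small values of $h$. We can therefore choose $h=h_m$ so that, as $m\to\infty$, the state after the short steps satisfies $\theta\to\alpha$, $S\to S_0$ and $E\to\infty$.

*The long step.* For the step to $\beta^*$ we have $\rho\to\infty$. By (6),
$$\sigma\to1,\qquad\epsilon\to-\lambda^*,\qquad S_+\to-\lambda^*S_0,\qquad E_+\to\frac{(\lambda^*)^2S_0\varphi(\alpha)}{\beta^*-\alpha}.$$

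*The step back.* Now $S<0$ and $E/S\to\ell_{\beta^*}(\alpha)/(\beta^*-\alpha)$. In the limit, expression (3) is an affine function of the target that equals one at $\beta^*$ and zero at $\alpha$. In particular, the limiting search line is parallel to $(1,\alpha)$. The step to $\beta$ therefore exists for large $m$, with
$$\rho\to\frac{\beta-\alpha}{\beta^*-\alpha},\qquad\epsilon\to\frac{\ell_\beta(\alpha)}{\ell_{\beta^*}(\alpha)}=\frac\lambda{\lambda^*}\in(\mu,1).$$
By (4) and $W<0$, it ends with $S<0$ and
$$(|S|,E)\to(\lambda S_0+b_1,\ b_2S_0+b_3),\tag{9}$$
where the constants $b_i>0$ do not depend on $R$. The product of the scale factors over all $m+2$ steps tends to zero.

*Closing the cycle.* The mirror construction leads from $\beta$, with $S<0$, back to $\alpha$, with $S>0$. It satisfies (9) with its own constants. Since both values of $\lambda$ lie in $(0,1)$, some rectangle $R$ is mapped into its interior by both limiting maps: choose a sufficiently wide compact interval in $(0,\infty)$ for $S$, and then one for $E$. Fix $m$ large. Every step has $\sigma>\mu$ and $|\epsilon|<1$. By compactness of $R$, all steps are acceptable once $\nu$ is near one. $\square$

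The function $f$ need not be homogeneous, and its BFGS iteration need not preserve any plane. The next result deals with both difficulties.

**Proposition 3.4.** *Suppose that zero is a round kink of a convex function $f$, and that the plane $\mathbf R^2\times\{0\}\subset\mathbf R^n$ meets the interior of $\partial f(0)$. Suppose that the section*
$$D=\{g\in\mathbf R^2:(g,0)\in\partial f(0)\}$$
*has $\varphi>0$ and a contracting cycle with parameters $\mu,\nu$. Then some strong BFGS sequence for $f$ with these parameters converges R-linearly to zero. If $n=2$, such sequences start from a nonempty open set of pairs $(x_0,B_0)$.*

**Proof.** We may assume $f(0)=0$. Extend the cycle $(\theta_k)$ periodically. We call the steps of Lemma 2.2 *model steps*.

*Step 1: the cycle tolerates errors.* In the coordinates $(\theta,S,E,G)$, let $K_0$ be the product of a short compact interval around $\theta_N$, the rectangle $R$, and a wide compact interval in $(0,\infty)$. The outcome of a model step does not depend on $G$. We can thus choose these intervals so that the $N$ model steps carry $K_0$ into its interior, remain acceptable, and multiply the scale by less than $1/2$. For $0<j<N$, let $K_j$ be a compact neighborhood of the image of $K_0$ after $j$ steps, on which the step to $\theta_{j+1}$ exists and is acceptable.

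Call a sequence of states with scales $a_k$ a *chain* if its initial shape lies in $K_0$, and state $k+1$ differs from the model successor of state $k$ by at most $\delta a_k$ in the point and $\delta/a_k$ in the matrix. By uniform continuity over one period, we can fix $\delta>0$ so that the $k$th shape of every chain lies in $K_{k\bmod N}$, and each period at least halves the scale. In particular,
$$a_k=O(2^{-k/N}a_0),\tag{10}$$
and $a_{k+1}/a_k$ is bounded above and away from zero.

*Step 2: partial minimization.* For a $2\times(n-2)$ matrix $M$, put
$$T_M=\begin{bmatrix}I&M\\0&I\end{bmatrix},\qquad f_M(\xi,\eta)=f\big(T_M^{-1}(\xi,\eta)\big)=f(\xi-M\eta,\eta).$$
For small $(\xi,M,w)$ with $\xi\ne0$, consider the strongly convex function
$$\eta\mapsto f_M(\xi,\eta)+\tfrac12\|\eta\|^2-w^T\eta .$$
The set $\partial f(0)$ contains a ball of some radius $2c$ around a point $(g^0,0)$. Hence this function is at least $c\|\eta\|-\|g^0\|\|\xi\|$ when $M$ and $w$ are small. Its value at $\eta=0$ is $O(\|\xi\|)$. It therefore has a unique minimizer $\eta=\eta(\xi,M,w)$, which is continuous in its arguments and satisfies $\|\eta\|\le L\|\xi\|$ for a constant $L$.

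At this minimizer, $\nabla f_M(\xi,\eta)=(g,w-\eta)$ for some $g\in\mathbf R^2$. We claim that
$$g-\nabla\gamma(\xi)\to0\quad\text{and}\quad\frac{f_M(\xi,\eta)-\gamma(\xi)}{\|\xi\|}\to0\qquad\text{as }(\xi,M,w)\to0.\tag{11}$$
Indeed, along any sequence with $\xi/\|\xi\|\to\bar\xi$ and $g\to\bar g$, the corresponding gradients of $f$ tend to $(\bar g,0)$, so $\bar g\in D$. Convexity gives
$$g^T\xi+(w-\eta)^T\eta\ \ge\ f_M(\xi,\eta)\ \ge\ \gamma(\xi-M\eta).$$
Dividing by $\|\xi\|$ yields $\bar g^T\bar\xi\ge\gamma(\bar\xi)$ in the limit. Thus $\bar g=\nabla\gamma(\bar\xi)$, and both claims follow.

*Step 3: a family of approximate runs.* Each positive definite $n\times n$ matrix factors uniquely as $B=T_M^T\operatorname{diag}(A,\Sigma)T_M$, with $A$ of size $2\times2$. Given a pair $(x,B)$, write
$$T_Mx=(\xi,\eta),\qquad\nabla f_M(\xi,\eta)=(g,\tilde g).$$
We regard $(\xi,A)$ as a planar state, with scale $a$.

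Fix a constant $C$, to be chosen in Step 4, and any sequence $v=(v_k)$ in $\mathbf R^{n-2}$ with $\|v_k\|\le C$. Start from a state $(\xi_0,A_0)$ with shape in $K_0$ and small scale $a_0$, and take $M_0=0$, $\Sigma_0=I$ and $\eta_0=\eta(\xi_0,0,0)$.

Given $(x_k,B_k)$, we suppress the index $k$. Let $t$ and $\epsilon$ be the step size and slope ratio of the model step from $(\xi,A)$ to $\theta_{k+1}$. Define
$$s=-tA^{-1}g,\qquad w=\tilde g+(1-\epsilon)(av_k-\tilde g),\qquad\eta_+=\eta(\xi+s,M,w).$$
Set $x_{k+1}=T_M^{-1}(\xi+s,\eta_+)$, and obtain $B_{k+1}$ from (1), using the full step and gradient difference. In the coordinates $T_Mx$, the step is $(s,\tilde s)$, where $\tilde s=\eta_+-\eta$. It has the BFGS direction precisely when
$$\tilde g+\Sigma\tilde s/t=0.\tag{12}$$

In the following estimates, $O(\cdot)$ may depend on $C$, whereas $O_*(\cdot)$ may not. The symbol $o(\cdot)$ refers to $a_0\to0$ with $C$ fixed. All estimates are uniform in $k$, $v$ and the initial shape, once $a_0$ is small enough in terms of $C$. We prove by induction that the construction is well defined and that:

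**(a)** the states $(\xi_j,A_j)$, for $j\le k$, form a chain;

**(b)** $\|M_k\|\le\sqrt{a_0}$ and $\|\Sigma_k\|\le2$;

**(c)** $\|\eta_k\|\le2L\|\xi_k\|$, $\ g_k=\nabla\gamma(\xi_k)+o(1)$, and $f(x_k)=\gamma(\xi_k)+o(a_k)$;

**(d)** $\tilde g_k=a_{k-1}v_{k-1}+O_*(a_{k-1})$ if $k\ge1$.

These hold initially, and $\tilde g_0=-\eta_0$. Assume them at index $k$. Then $\tilde g$ and $w$ are $O(a)$, and $s$ differs from the model step by $o(a)$. The arguments $(\xi+s,M,w)$ are $O(\sqrt{a_0})$, so Step 2 applies. It gives $\eta_+,\tilde s=O_*(a)$ and a new gradient $(g_+,w-\eta_+)$, where $g_+$ is within $o(1)$ of its model value. The gradient difference is $(y,\tilde y)$, where
$$y=g_+-g,\qquad\tilde y=(1-\epsilon)(av_k-\tilde g)-\eta_+=O(a).$$

The second components thus contribute only $O(a^2)$ to the directional derivatives along the step. By (c) and (11), both line search ratios are within $o(1)$ of their model values. By compactness of the sets $K_j$, they satisfy the Armijo and strong Wolfe inequalities. Likewise, the denominators in (1),
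$$\omega=s^TAs+\tilde s^T\Sigma\tilde s,\qquad\pi=s^Ty+\tilde s^T\tilde y,$$
are within $o(a)$ of their model values, which lie between fixed positive multiples of $a$. In particular, $B_{k+1}$ is positive definite.

In the current coordinates, the upper blocks of $B_{k+1}$ are
$$A_+=A-\frac{t^2gg^T}\omega+\frac{yy^T}\pi,\qquad X=\frac{t\,g(\Sigma\tilde s)^T}\omega+\frac{y\tilde y^T}\pi=O(1),$$
and the lower right block is $\Sigma+O(a)$. The matrix $A_{k+1}=A_+$ is within $o(1/a)$ of its model value. With $Z=A_+^{-1}X=O(a)$, refactoring gives
$$M_{k+1}=M+Z,\qquad\Sigma_{k+1}=\Sigma+O(a),\qquad\xi_{k+1}=\xi+s+Z\eta_+=\xi+s+O(a^2),$$
together with $\eta_{k+1}=\eta_+$ and $g_{k+1}=g_+$. This proves (a). Summing the increments using (10) proves (b). Property (c) follows afresh from Step 2, so its errors do not accumulate.

For (d), the model step satisfies $A_+s=y$, so the model value of $y^TA_+^{-1}g_+/\pi$ is $-\epsilon/(1-\epsilon)$. Consequently
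$$\tilde g_{k+1}=\tilde g+\tilde y-X^TA_+^{-1}g_+=\tilde g+\Big(\frac1{1-\epsilon}+o(1)\Big)\tilde y+O_*(a)=av_k+O_*(a).$$
The previous bound on $\tilde g$ affects only a term $o(a)$, so the final constant is independent of $k$ and $C$. This completes the induction.

*Step 4: an exact run.* If $n=2$, condition (12) is vacuous, and any initial state with shape interior to $K_0$ and small scale works. Otherwise, define
$$\Phi(v)_k=v_k-\frac{\tilde g_{k+1}+\Sigma_{k+1}\tilde s_{k+1}/t_{k+1}}{a_k}\qquad(k\ge0).$$
By Step 3, $\Phi(v)_k=O_*(1)$. Choose $C$ larger than this bound, and then choose $a_0$ small. Now $\Phi$ maps the product of the closed balls $\{\|v_k\|\le C\}$ into itself. It is continuous in the product topology, because $\Phi(v)_k$ is a continuous function of $v_0,\dots,v_{k+1}$.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. At a fixed point of $\Phi$, equation (12) holds for all $k\ge1$. The gradients are nonzero by (c) and $\varphi>0$. Hence $(x_k)_{k\ge1}$ is a strong BFGS sequence. Since $\|x_k\|=O(a_k)$, it converges R-linearly to zero. $\square$

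**Proof of Theorem 3.2.** Translate $\bar x$ to zero, and choose a two-dimensional subspace meeting the interior of $\partial f(0)$. The section is round and excludes zero. After an orthogonal change of coordinates, Propositions 3.3 and 3.4 apply. $\square$

Combining Theorems 3.1 and 3.2 gives a characterization. As in [4], the parameters of a BFGS sequence are here unrestricted.

**Corollary 3.5.** *Let $f\colon\mathbf R^n\to\mathbf R$ be convex with bounded level sets, where $n\ge2$. Suppose that $\nabla^2f$ is continuous and positive definite outside a finite set of round kinks. Then every BFGS sequence satisfies $f(x_k)\to\min f$ if and only if every kink is a minimizer.*

**Corollary 3.6.** *Consider the Fermat–Weber objective $f(x)=\sum_iw_i\|x-z_i\|$, with positive weights and finitely many distinct anchors $z_i\in\mathbf R^n$, not all collinear. The nonoptimal limits of BFGS sequences are exactly the nonoptimal anchors. In particular, every such problem has a failing BFGS sequence.*

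**Proof.** The subdifferential at each anchor is a ball, so Theorem 3.2 applies at each nonoptimal anchor. Away from the anchors the Hessian is continuous and positive definite, by noncollinearity. Theorem 3.1 therefore excludes other nonoptimal limits. Since $f$ is strictly convex, at most one anchor is optimal. $\square$

## 4 Special constructions

The short steps in Proposition 3.3 barely change the slope, which forces $\nu$ toward one. For some norms, a single step supplies all the curvature we need, and the restriction disappears.

**Theorem 4.1.** *Let $n\ge3$, $1<p<4/3$ and $1/p+1/q=1$. Consider $f=\|\cdot\|_p+\psi$, where $\psi$ is convex and differentiable near zero. Suppose that $c=\nabla\psi(0)$ has two zero components and that $\kappa:=\|c\|_q>1$. Then zero is not a minimizer, but for all parameters $0<\mu<\nu<1$, some strong BFGS sequence converges to it.*

**Proof.** The subdifferential $\partial f(0)$ is the unit $\ell_q$ ball centered at $c$, which excludes zero. Suppose $c_1=c_2=0$, and let $e_1,e_2$ be the first two unit vectors. The vector $w_1(e_1+c)+w_2(e_2+c)$ lies in $\partial f(0)$ exactly when
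$$F(w):=|w_1|^q+|w_2|^q+\kappa^q|w_1+w_2-1|^q\le1.$$
The choice $w=(\frac12,\frac12)$ gives an interior point. Change variables linearly so that this gradient vector has coordinates $\big(\frac{w_1+w_2}2,\frac{w_1-w_2}2,0,\dots,0\big)$. For the resulting section $D$,
$$\varphi(\theta)=\max\Big\{\tfrac{1+\theta}2w_1+\tfrac{1-\theta}2w_2\ :\ F(w)\le1\Big\}.$$
This function is even and at least $1/2$. For $\theta=1$ the maximizer is $(1,0)$, so $\varphi(1)=1$ and $\varphi'(1)=1/2$.

Let $\theta=1+h$, with $h\downarrow0$. The maximizer tends to $(1,0)$, where $\nabla F=(q,0)$, so $1-w_1=o(|w_2|)$. The Lagrange condition $\partial_2F/\partial_1F=-h/(2+h)$ then gives $w_2<0$ and $(1+\kappa^q)|w_2|^{q-1}\sim h/2$. Since $\varphi'=(w_1-w_2)/2$, we deduce
$$\varphi'(1+h)-\tfrac12\sim bh^r,\qquad\text{where }r=\frac1{q-1}=p-1<\frac13\text{ and }b>0.\tag{13}$$

Choose $\tau\in(0,1)$ with $\mu<\tau^r<\nu$. We show that, for small $h$, the numbers
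$$1+h,\qquad1+\tau h,\qquad-1-h,\qquad-1-\tau h$$
form a contracting cycle. Start at $\theta=-1-\tau h$, with $(h^{-r}S,\,h^{1-r}E)$ in any fixed compact rectangle $\hat R\subset(0,\infty)^2$. All estimates are uniform over $\hat R$ as $h\downarrow0$.

The step to $1+h$ is long, with $\rho\sim2E/S$ of order $1/h$, so $\sigma\to1$. By (13),
$$\ell_{1+h}(-1-\tau h)=\varphi(1+h)-(2+h+\tau h)\varphi'(1+h)\sim-2bh^r.$$
Hence (6) gives $\epsilon\sim-2bh^r$, and the step is acceptable. Since $3r<1$, the errors $O(h)$ in (6) are negligible compared with both $\epsilon S$ and $\epsilon^2E/\rho$. Thus
$$S_+\sim\epsilon S=O(h^{2r}),\qquad E_+\sim\tfrac12\epsilon^2S=O(h^{3r}),\qquad E_+/S_+\sim-bh^r.$$

The step to $1+\tau h$ therefore exists and is short, with
$$\Delta=-(1-\tau)h,\qquad d\sim-b(1-\tau^r)h^r,\qquad u\sim bh^{1+r}\int_\tau^1(1-z^r)\,dz .$$
By (5), $\epsilon\to\tau^r\in(\mu,\nu)$. Since $\sigma\ge\epsilon$, this step is also acceptable. It ends with $S<0$ and
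$$\big(h^{-r}|S|,\ h^{1-r}E\big)\to\frac b{1-\tau}\Big(\int_\tau^1(1-z^r)\,dz,\ \ 1-\tau^r\Big).$$
Choose $\hat R$ with this point in its interior. Since $\varphi$ is even, the remaining two steps mirror the first two. The four steps multiply the scale by $O(h^2)$. We have a contracting cycle, and Proposition 3.4 completes the proof. $\square$

Taking $p=5/4$ and $c=(0,0,-2)$ gives the example in the introduction, whose minimizer is $(0,0,1)$.

The proof also gives a planar example. If $\gamma$ is the support function of the section $D$ above, then $\gamma+\|\cdot\|^2$ has failing strong BFGS sequences for all parameters, however small $\nu$ is. Our last result shows that this same function has no failing sequence with an exact line search. The conjugacy relation in the proof is familiar from Powell's analysis of smooth functions of two variables [9].

**Theorem 4.2.** *Let $f\colon\mathbf R^2\to\mathbf R$ be strictly convex with bounded level sets, and suppose that each subdifferential is a singleton or round. Let $(x_k)$ be as in Definition 2.1, with the line search inequalities replaced by $g_{k+1}^Ts_k=0$. Then $(x_k)$ converges to the minimizer.*

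**Proof.** The values $f(x_k)$ decrease strictly. Suppose their limit exceeds $\min f$. Then $\|g_k\|$ is bounded above and away from zero. On the segment $[x_k,x_{k+1}]$, the function lies between $f(x_{k+1})$ and $f(x_k)$. It is therefore constant on any limit of these segments, and strict convexity gives $s_k\to0$.

The secant equation gives $y_k^TB_{k+1}^{-1}g_{k+1}=s_k^Tg_{k+1}=0$. Hence the nonzero vectors $y_k$ and $g_{k+2}$ are both orthogonal to $s_{k+1}$. With $W_k=\det(g_k,g_{k+1})$, we obtain scalars $\lambda_k$ satisfying
$$g_{k+2}=\lambda_ky_k,\qquad W_{k+1}=\lambda_kW_k.\tag{14}$$
Each $W_k$ is nonzero, because $s_k$ is orthogonal to $g_{k+1}$ but not to $g_k$. If $y_k\to0$, then $|\lambda_k|\to\infty$, contradicting the boundedness of $W_k$.

So $\|y_k\|$ is bounded away from zero along a subsequence. After a translation and a diagonal argument, we may assume that along this subsequence, for every $j\ge0$,
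$$x_{k+j}\to0,\qquad\frac{x_{k+j}}{\|x_{k+j}\|}\to\hat x_j,\qquad g_{k+j}\to\bar g_j\in D:=\partial f(0).$$
Here $f(x_k)>f(0)>\min f$ for all $k$, so $x_k\neq0$ and $0\notin D$. Define $\bar y_j$ and $\bar W_j$ from the limits $\bar g_j$. Since $\bar y_0\ne0$, the set $D$ is round. By monotonicity of $\partial f$, the point $\bar g_j$ maximizes $g^T\hat x_j$ over $g\in D$, and it does so uniquely. The maximum is nonnegative, because $g_k^Tx_k\ge f(x_k)-f(0)>0$.

We have $\bar W_0\ne0$. Otherwise $\bar g_0$ and $\bar g_1$ would be distinct points on one ray from the origin, and the shorter could not be a unique maximizer with nonnegative value.

Suppose $\bar W_j\ne0$. Then $\bar y_j\ne0$, so $\bar y_j^T\hat x_{j+1}>0$. For every $k$, exactness gives
$$\lambda_ky_k^Tx_{k+1}=g_{k+2}^Tx_{k+1}=g_{k+2}^Tx_{k+2}>0 .$$
Hence $\lambda_{k+j}\to\bar\lambda_j=\|\bar g_{j+2}\|/\|\bar y_j\|>0$ along the subsequence, and $\bar W_{j+1}=\bar\lambda_j\bar W_j\ne0$. By induction, (14) holds for the limits, with every $\bar\lambda_j$ positive.

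Since $D$ is compact, convex and excludes zero, some vector $z$ satisfies $z^Tg\ge\|g\|$ for all $g\in D$. Then $z^T\bar y_j\ge\|\bar y_j\|$, and telescoping shows $\sum_j\|\bar y_j\|<\infty$. Thus $\bar\lambda_j\to\infty$, so $\bar W_j$ is unbounded. This contradiction proves $f(x_k)\to\min f$, and hence convergence to the unique minimizer. $\square$

In particular, BFGS with an exact line search solves every planar Fermat–Weber problem with noncollinear anchors, unless an iterate lands on an anchor. By Corollary 3.6, a sufficiently loose search can fail on each of them. We do not know whether a Euclidean kink can trap the method for a customary Wolfe parameter such as $\nu=0.9$.
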